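\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\sll}{\mathfrak{sl}}
\newcommand{\OX}{\overline{X}}
\newcommand{\OY}{\overline{Y}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
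\DeclareMathOperator{\dist}{dist}

\title{\bf Operators for which unique solutions of nuclear norm problems are always strong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.} The radial cone that decides solution uniqueness for nuclear norm regularized least squares need not be closed, so a unique solution may fail to be strong. We determine all linear operators for which this never happens, whatever the data and the row and column weights in the norm. Up to changes of bases, such an operator observes a block triangular part of the matrix. One diagonal block may instead be observed only through its trace or, if it is $3\times3$, only through its skew-symmetric part. The same operators are characterized by quadratic growth for all data and weights. Those without an exceptional block are exactly the operators whose solutions are always unique.\par}

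\section{Introduction}

A standard way to estimate a low-rank matrix from linear measurements is to solve
\begin{equation}\label{P}
\min_{X\in\R^{n_1\times n_2}}\quad \|PXQ\|_*\quad\mbox{subject to}\quad \Phi X=M
\end{equation}
or, in the presence of noise, the composite problem
\begin{equation}\label{CP}
\min_{X\in\R^{n_1\times n_2}}\quad \varphi(X):=f(\Phi X)+\|PXQ\|_*.
\end{equation}
Here $\Phi:\R^{n_1\times n_2}\to\R^m$ is linear, $\|\cdot\|_*$ is the nuclear norm, $f$ is a loss such as $\frac12\|\cdot-b\|^2$, and the \emph{weights} $P,Q$ are invertible matrices. Identity weights are the most common choice. However, $X$ and $PXQ$ have the same rank, so every pair of weights gives a convex surrogate for the same rank minimization problem. Weights are used to compensate for nonuniform sampling \cite{SS10}, and reweighted methods compute them from the data \cite{MF10}.

A solution is \emph{strong} if the objective grows at least quadratically around it. For the $\ell_1$ and $\ell_1/\ell_2$ norms, unique solutions are strong for every operator \cite{BLN22,FNT23}. This fails for the nuclear norm \cite{ZS17,FNP23}, and Fadili, Nghia, and Phan \cite{FNP24} identified the reason. A solution is unique when $\Ker\Phi$ meets a certain \emph{radial cone} only at the origin, and it is strong when the same is true of the closure of that cone. They computed the radial cone and deduced that a unique solution is strong, and even tilt-stable, under a nondegeneracy condition that makes the cone closed \cite[Corollaries~3.9 and 3.10]{FNP24}.

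Nondegeneracy depends on the solution and cannot be checked when the measurements are designed. On the other hand, the gap between the radial cone and its closure matters only if $\Ker\Phi$ detects it. This leads to the question studied here:
\begin{center}
\emph{For which operators $\Phi$ is every unique solution of \eqref{CP} strong,\\ regardless of the data and the weights?}
\end{center}

The known characterizations of uniqueness \cite{LPB21,HP23,FNP24}, strong minima \cite{FNP23}, isolated calmness \cite{NP26}, and Lipschitz stability \cite{CHNS24} for the nuclear norm all concern a given solution. So do the sufficient conditions for quadratic growth in \cite{ZS17,CDZ17}. Conditions on $\Phi$ that give uniqueness for all data are available for polyhedral regularizers \cite{T13,ST22,EDA24}. For the nuclear norm, the closest result of this kind that we know is the noncommutative Gleason--Whitney theorem of Blecher and Labuschagne \cite[Theorem~4.1]{BL07}, which implies that a block triangular partial matrix has a unique completion of least nuclear norm. The gap between radial and tangent cones also underlies Pataki's description of badly behaved semidefinite systems \cite{P17}. To our knowledge, the question above has not been considered.

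\paragraph{Contributions} Theorem~\ref{Main} answers the question for arbitrary linear operators. After changes of bases, $X$ must split into blocks $X_{ij}$ so that knowing $\Phi X$ amounts to knowing all $X_{ij}$ with $i\ge j$, with at most one exception. The exception is a square diagonal block $X_{hh}$, of which one knows only
\[
\Tr X_{hh}\qquad\mbox{or, if $X_{hh}$ is $3\times 3$,}\qquad X_{hh}-X_{hh}^T.
\]
We call the three resulting families \emph{plain}, \emph{trace}, and \emph{curl staircases}. The last one has no analogue for larger blocks (Example~\ref{Ex4}). We also obtain the following results.
\begin{itemize}
\item The same three families are characterized by quadratic growth of $\varphi$ away from its solution set for all data and weights. Neither uniqueness nor nondegeneracy is assumed here.
\item If $\Phi\ne0$ and $\Img\Phi^*$ contains no matrix of rank one, only two cases remain: a single measurement, and the three measurements of a curl (Corollary~\ref{NoRank1}).
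\item Problem \eqref{P} has a unique solution for all data and weights exactly when $\Ker\Phi$ is a plain staircase (Theorem~\ref{Uniq}). This gives a converse, among all linear operators, to the uniqueness result drawn from \cite{BL07}. We also strengthen that result to a global growth inequality with the best constant.
\end{itemize}
Most of the work lies in the necessity part of Theorem~\ref{Main}, since the block structure has to be recovered from an operator with no preferred coordinates. Remark~\ref{Scope} explains the limits of the classification.

\section{Preliminaries}

We equip $\R^{n_1\times n_2}$ with the inner product $\langle X,Y\rangle=\Tr(X^TY)$ and the norm $\|\cdot\|_F$. The spectral norm is $\|\cdot\|$, and $g:=\|\cdot\|_*$. Throughout,
\[
L:=\Ker\Phi,\qquad\mbox{so that}\qquad L^\perp=\Img\Phi^*.
\]
We write $\Sy^p$, $\Sy^p_+$, and $\sll_p$ for the symmetric, positive semidefinite, and trace-zero $p\times p$ matrices. For a subspace $Z\subset\R^p$, let $\Pi_Z$ be the orthogonal projector onto $Z$ and put
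\[
\Sy_0(Z):=\{S\in\Sy^p\mid \Img S\subset Z,\ \Tr S=0\},\qquad \Sy_0^2:=\Sy_0(\R^2).
\]
For subspaces $E$ and $F$, the span of the matrices $ab^T$ with $a\in E$, $b\in F$ is denoted by $E\otimes F$.

A loss $f$ is \emph{admissible} if it is proper, lower semicontinuous, convex, and twice continuously differentiable with positive definite Hessian on ${\rm int}\,({\rm dom}\,f)$. As in \cite{FNP24}, we study optimal solutions $\OX$ of \eqref{CP} with $\Phi\OX\in{\rm int}\,({\rm dom}\,f)$. The function $\varphi$ has \emph{quadratic growth} at $\OX$ if there is $\kappa>0$ such that
\[
\varphi(X)-\varphi(\OX)\ge\kappa\,\dist(X,{\rm argmin}\,\varphi)^2\quad\mbox{for all $X$ near }\OX.
\]
A \emph{strong solution} is a unique solution with quadratic growth. For problem \eqref{P}, the same terms are used with $X$ restricted to the feasible set.

The substitution $X'=PXQ$ turns a weighted problem into an unweighted one for the operator $\Phi_{P,Q}(X'):=\Phi(P^{-1}X'Q^{-1})$, whose kernel is $PLQ$. It preserves all the properties just defined. We say that the subspaces $L$ and $PLQ$ are \emph{equivalent}.

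Let $\|Y\|\le1$, and let the columns of $U\in\R^{n_1\times p}$ and $V\in\R^{n_2\times p}$ be all the pairs of singular vectors for the singular value $1$ in a singular value decomposition of $Y$ (possibly $p=0$). Then $U^TYV=\Id_p$ and, by \cite[Proposition~10]{ZS17},
\begin{equation}\label{Face}
\partial g^*(Y)=\{X\mid Y\in\partial g(X)\}=U\Sy^p_+V^T.
\end{equation}
For a subspace $N\subset\R^p$, define
\begin{align*}
\Tc_N&:=\{S\in\Sy^p\mid z^TSz\ge0\ \mbox{ for all } z\in N\},\\
\Rc_N&:=\{S\in\Tc_N\mid Sz=0\ \mbox{ whenever } z\in N \mbox{ and } z^TSz=0\}.
\end{align*}
If $\Sigma\in\Sy^p_+$ and $N=\Ker\Sigma$, the radial cone $\R_+(\partial g^*(Y)-U\Sigma V^T)$ equals $U\Rc_NV^T$, and its closure equals $U\Tc_NV^T$. These are the formulas of \cite[Lemma~3.5 and Remark~3.7]{FNP24}, written without coordinates. We use the following known results.

\begin{Lemma}[Pointwise criteria]\label{Known}
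Let $\OX$ be an optimal solution of \eqref{CP} with identity weights and an admissible loss. Put $\OY:=-\Phi^*\nabla f(\Phi\OX)\in\partial g(\OX)$, write $\OX=U\Sigma V^T$ according to \eqref{Face}, and let $N=\Ker\Sigma$.
\begin{itemize}
\item[{\rm(a)}] $\OX$ is the unique solution if and only if $L\cap U\Rc_NV^T=\{0\}$ {\rm\cite[Theorem~3.1]{FNP24}}.
\item[{\rm(b)}] $\OX$ is a strong solution if and only if $L\cap U\Tc_NV^T=\{0\}$ {\rm\cite[Corollary~3.4]{FNP23}}.
\item[{\rm(c)}] There is $c>0$ with $g(X)-g(\OX)-\langle\OY,X-\OX\rangle\ge c\,\dist(X,\partial g^*(\OY))^2$ for $X$ near $\OX$ {\rm\cite{ZS17,CDZ17}}.
\end{itemize}
\end{Lemma}

We finish this section with the subspaces that appear in the classification.

\begin{Definition}[Staircases]\label{Stair}
Split the rows and the columns into $s$ consecutive groups each, where empty groups are allowed, and write $W=(W_{ij})_{i,j=1}^s$. Given subspaces $L_i$ of matrices of the size of $W_{ii}$, the \emph{block triangular space with diagonal} $(L_1,\dots,L_s)$ is
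\[
\{W\mid W_{ij}=0\mbox{ for } i>j,\quad W_{ii}\in L_i\mbox{ for all } i\}.
\]
A subspace equivalent to such a space is called
\begin{itemize}
\item a \emph{plain staircase} if every $L_i$ is $\{0\}$;
\item a \emph{trace staircase} if one $L_h$ is $\sll_k$ with $k\ge2$ and the others are $\{0\}$;
\item a \emph{curl staircase} if one $L_h$ is $\Sy^3$ and the others are $\{0\}$.
\end{itemize}
\end{Definition}

\section{Unique and strong solutions of composite optimization problems}

\subsection{Main result and reduction to sections}

\begin{Theorem}[Operators whose unique solutions are strong]\label{Main}
For a linear operator $\Phi:\R^{n_1\times n_2}\to\R^m$, the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] For all invertible $P,Q$ and all $b\in\R^m$, if problem \eqref{CP} with $f=\frac12\|\cdot-b\|^2$ has a unique solution, then this solution is strong.
\item[{\rm(ii)}] For all invertible $P,Q$ and every admissible $f$, the function $\varphi$ has quadratic growth at each optimal solution $\OX$ with $\Phi\OX\in{\rm int}\,({\rm dom}\,f)$.
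\item[{\rm(iii)}] $\Ker\Phi$ is a plain, trace, or curl staircase.
\end{itemize}
\end{Theorem}

We begin by expressing (i) in terms of linear algebra alone.

\begin{Definition}[Frames and sections]
A pair $(A,B)\in\R^{n_1\times p}\times\R^{n_2\times p}$ is a \emph{frame} of $L$ of size $p$ if $A^TYB=\Id_p$ for some $Y\in L^\perp$. Its \emph{section} is the subspace
\[
\K(A,B):=\{S\in\Sy^p\mid ASB^T\in L\}.
\]
A section $\K$ is \emph{regular} if, for each subspace $N\subset\R^p$, the equality $\K\cap\Rc_N=\{0\}$ implies $\K\cap\Tc_N=\{0\}$.
\end{Definition}

Every element $S$ of a section has trace zero, because $\Tr S=\langle Y,ASB^T\rangle$. Equivalent subspaces have the same sections, as one sees by replacing $(A,B,Y)$ with $(PA,Q^TB,P^{-T}YQ^{-T})$. The pair $(U,V)$ in Lemma~\ref{Known} is a frame. The next lemma shows that all frames arise in this way once weights are allowed.

\begin{Lemma}[Realization of a section]\label{Real}
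Let $\K$ be the section of a frame $(A,B)$ of size $p\ge1$. There are invertible $P,Q$ and $Y'\in(PLQ)^\perp$ such that
\begin{equation}\label{RealEq}
\partial g^*(Y')=\diag(\Sy^p_+,0)\qquad\mbox{and}\qquad PLQ\cap\diag(\Sy^p,0)=\diag(\K,0).
\end{equation}
For each $\Sigma\in\Sy^p_+$, the matrix $\diag(\Sigma,0)$ solves an unweighted least-squares problem \eqref{CP} for $\Phi_{P,Q}$ with $\OY=Y'$. Consequently, condition {\rm(i)} of Theorem~\ref{Main} implies that all sections of $L$ are regular.
\end{Lemma}

\begin{proof}
Take $Y\in L^\perp$ with $A^TYB=\Id_p$. Let the columns of $A_2$ and $B_2$ be bases of $\Ker(B^TY^T)$ and $\Ker(A^TY)$. These kernels are complements of $\Img A$ and $\Img B$. Hence $\mathbf A:=(A\ \ \varepsilon A_2)$ and $\mathbf B:=(B\ \ B_2)$ are invertible for $\varepsilon>0$, and
\[
Y':=\mathbf A^TY\mathbf B=\diag(\Id_p,\ \varepsilon A_2^TYB_2).
\]
Choose $\varepsilon$ so that the second block has spectral norm less than $1$, and put $P=\mathbf A^{-1}$, $Q=\mathbf B^{-T}$. Then $\langle Y',PWQ\rangle=\langle Y,W\rangle$ for all $W$, and $P(ASB^T)Q=\diag(S,0)$. This proves \eqref{RealEq}.

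Write $Y'=\Phi_{P,Q}^*w$. For $\OX=\diag(\Sigma,0)$ and $b=\Phi_{P,Q}\OX+w$, we have
\[
-\Phi_{P,Q}^*(\Phi_{P,Q}\OX-b)=Y'\in\partial g(\OX),
\]
so $\OX$ is optimal. Given $N$, the choice $\Sigma=\Pi_{N^\perp}$ and Lemma~\ref{Known}(a),(b) yield the last assertion.
\end{proof}

\subsection{Sufficiency}

\begin{Lemma}[Sections of staircases]\label{Sec}
If $L$ is a plain staircase, then $Y^TW$ is nilpotent for all $Y\in L^\perp$ and $W\in L$, and every section of $L$ is $\{0\}$. If $L$ is a trace or curl staircase, then every section is of the form $\Sy_0(Z)$.
\end{Lemma}

\begin{proof}
An equivalence replaces $Y^TW$ by the similar matrix $Q^{-1}Y^TWQ$ and preserves sections. We may therefore assume that $L$ is block triangular. Each $Y\in L^\perp$ satisfies $Y_{ij}=0$ for $i<j$ and $Y_{ii}\in L_i^\perp$. For $W\in L$, the product $Y^TW$ is thus block upper triangular with diagonal blocks $Y_{ii}^TW_{ii}$.

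Let $(A,B)$ be a frame with $A^TYB=\Id_p$, let $S\in\K:=\K(A,B)$, and put $W=ASB^T$. The nonzero eigenvalues of $Y^TW$, with multiplicities, are those of $B^TY^TAS=S$. For a plain staircase, $Y^TW$ is nilpotent, and so $S=0$.

Now let $h$ be the exceptional index. Counting nonzero eigenvalues gives
\[
\rank W=\rank S\le\rank(Y_{hh}^TW_{hh})\le\rank W_{hh}\le\rank W.
\]
Hence the $h$th block column of $W$ spans its column space, and the $h$th block row spans its row space. It follows that $\Img W\subset E$ and $\Img W^T\subset F$, where $E$ is the coordinate subspace of the row groups $i\le h$ and $F$ is that of the column groups $j\ge h$. Therefore
\[
\Img S\subset Z:=\{z\in\R^p\mid Az\in E,\ Bz\in F\},
\]
which shows that $\K\subset\Sy_0(Z)$. If $\K=\{0\}=\Sy_0(\{0\})$, we are done. Assume $\K\ne\{0\}$, so that $\dim Z\ge2$.

Let $A_h$ and $B_h$ be the $h$th block rows of $A$ and $B$. All blocks of $E\otimes F$ other than $(h,h)$ lie above the diagonal. Thus
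\begin{equation}\label{Pair}
z^Tz'=(A_hz)^TY_{hh}(B_hz')\quad\mbox{for all}\quad z,z'\in Z,
\end{equation}
and a matrix $S\in\Sy_0(Z)$ belongs to $\K$ if and only if $A_hSB_h^T\in L_h$. By \eqref{Pair}, every $S\in\Sy_0(Z)$ satisfies
\begin{equation}\label{Orth}
\langle Y_{hh},A_hSB_h^T\rangle=\Tr S=0.
\end{equation}

If $L_h=\sll_k$, then $Y_{hh}$ is a multiple of $\Id_k$, and it is nonzero by \eqref{Pair}. So \eqref{Orth} gives $\Sy_0(Z)\subset\K$.

If $L_h=\Sy^3$, then $Y_{hh}$ is a skew-symmetric $3\times3$ matrix and has rank at most $2$. By \eqref{Pair}, $\dim Z=2$ and $A_h,B_h$ are injective on $Z$. For a nonzero $S\in\K$, the symmetric matrix $A_hSB_h^T$ has column space $A_hZ$ and row space $B_hZ$. These are therefore the same plane $E'$. The functional $\langle Y_{hh},\cdot\rangle$ is nonzero on the four-dimensional space $E'\otimes E'$ and vanishes on its symmetric matrices, so it vanishes only on them. Again \eqref{Orth} gives $\Sy_0(Z)\subset\K$.
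\end{proof}

\begin{Proposition}[Quadratic growth without nondegeneracy]\label{Growth}
In the setting of Lemma~\ref{Known}, suppose that $\K(U,V)=\Sy_0(Z)$ for some subspace $Z$. Then $\mathcal S:=(\OX+L)\cap\partial g^*(\OY)$ consists of optimal solutions, and there is $\kappa>0$ such that
\[
\varphi(X)-\varphi(\OX)\ge\kappa\,\dist(X,\mathcal S)^2\quad\mbox{for all $X$ near }\OX.
\]
\end{Proposition}

\begin{proof}
Each $X\in\mathcal S$ satisfies $-\Phi^*\nabla f(\Phi X)=\OY\in\partial g(X)$ and is optimal.

Suppose first that $Z\cap\Img\Sigma=\{0\}$. Since $\Img\Sigma=N^\perp$, this means $\Pi_ZN=Z$. Any $S\in\Sy_0(Z)\cap\Tc_N$ is then positive semidefinite with trace zero, so $S=0$. By Lemma~\ref{Known}(b), $\OX$ is a strong solution, and the inequality follows.

Otherwise, take a unit vector $z\in Z\cap\Img\Sigma$ and put $H:=\Img\Sigma+Z$. For small $\varepsilon>0$ and some $\mu>0$,
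\[
\widehat\Sigma:=\Sigma+\varepsilon\big(\Pi_Z-(\dim Z)zz^T\big)\succeq\tfrac12\Sigma+\varepsilon\Pi_Z\succeq\mu\Pi_H.
\]
Note that $\widehat\Sigma\in\Sigma+\Sy_0(Z)$. We use it as a Slater point, in the usual way \cite{BB96}. Put
\[
\delta(X):=\dist(X,\OX+L)+\dist(X,\partial g^*(\OY)).
\]
Adding the inequality of Lemma~\ref{Known}(c) to the local strong convexity inequality for $f$ gives $\varphi(X)-\varphi(\OX)\ge c_0\delta(X)^2$ near $\OX$, with $c_0>0$. It remains to show that $\dist(X,\mathcal S)=O(\delta(X))$.

The affine spaces $\OX+L$ and $U\Sy^pV^T$ intersect in $U(\Sigma+\Sy_0(Z))V^T$. The projection $X'=U\Sigma'V^T$ of $X$ onto this intersection thus satisfies $\|X-X'\|_F\le c_1\delta(X)$ for a constant $c_1$. Hence $\eta:=\dist(X',\partial g^*(\OY))\le(1+c_1)\delta(X)$. As $\Img\Sigma'\subset H$, we have $\Sigma'\succeq-\eta\Pi_H$. Consequently,
\[
X'':=U\,\frac{\mu\Sigma'+\eta\widehat\Sigma}{\mu+\eta}\,V^T\in\mathcal S\qquad\mbox{and}\qquad\|X''-X'\|_F\le\frac\eta\mu\|\widehat\Sigma-\Sigma'\|_F.
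\]
Since $\Sigma'$ stays bounded for $X$ near $\OX$, the estimate follows.
\end{proof}

\subsection{Necessity}

We now recover the structure of $L$ from the regularity of its sections. The first step shows that a nonzero section forces a copy of $\sll_2$ inside $L$.

\begin{Lemma}[Minimal sections]\label{Min}
Suppose that all sections of $L$ are regular. If $(A,B)$ is a frame of size $p$ with nonzero section, then there is $C\in\R^{p\times2}$ with orthonormal columns such that
\[
ACGC^TB^T\in L\quad\mbox{for all}\quad G\in\sll_2.
\]
\end{Lemma}

\begin{proof}
Choose a nonzero element of $\K(A,B)$ of least rank $q$, and let the columns of $C$ be an orthonormal basis of its range. Then $(AC,BC)$ is a frame of size $q$. Its section $\K$ is nonzero, and all nonzero elements of $\K$ are invertible. In particular, $S\mapsto Se_1$ is injective on $\K$. Let $j$ be the largest number of positive eigenvalues of an element of $\K$. Considering $S$ and $-S$, we obtain
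\begin{equation}\label{Dim}
\dim\K\le q\le2j.
\end{equation}

Let $\mathcal G$ be the set of $j$-dimensional subspaces $N\subset\R^q$ on which some element of $\K$ is positive definite. It is a nonempty open subset of the Grassmannian. An invertible matrix lies in $\Rc_N$ exactly when it is positive definite on $N$. So regularity gives
\[
\mathcal G=\{N\mid\K\cap\Rc_N\ne\{0\}\}=\{N\mid\K\cap\Tc_N\ne\{0\}\}.
\]
The last set is closed, by compactness of the unit sphere of $\K$. As the Grassmannian is connected, $\mathcal G$ contains every $j$-dimensional subspace. It follows that no nonzero matrix in $\Sy^q_+$ of rank at most $j$ is orthogonal to $\K$.

We next apply the rank reduction argument of Barvinok and Pataki \cite{B95,P98}. Since $\Id_q\in\K^\perp$, there is a nonzero $\Gamma\in\Sy^q_+\cap\K^\perp$ of least rank $t$, and $t\ge j+1$. Every symmetric $\Gamma'\in\K^\perp$ with $\Img\Gamma'\subset\Img\Gamma$ is a multiple of $\Gamma$, for otherwise some $\Gamma-\lambda\Gamma'$ would be nonzero, positive semidefinite, and of smaller rank. Thus $t(t+1)/2-\dim\K\le1$. With \eqref{Dim} this yields
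\[
\frac{(j+1)(j+2)}2\le\dim\K+1\le q+1\le2j+1.
\]
Hence $j=1$ and $\dim\K=q=2$, that is, $\K=\Sy_0^2$. In particular, every nonzero section of size two equals $\Sy_0^2$.

Finally, let $\Delta=\diag(1,2)$. The pair $(AC\Delta,BC\Delta^{-1})$ is a frame whose section contains $\diag(1,-1)$, so this section is also $\Sy_0^2$. Therefore $ACGC^TB^T\in L$ for every $G$ in $\Sy^2_0+\Delta\Sy^2_0\Delta^{-1}=\sll_2$.
\end{proof}

\begin{Lemma}[Rank-one matrices in the kernel]\label{RankOne}
Suppose that all sections of $L$ are regular. Then $L$ is spanned by matrices of rank one, and
\begin{equation}\label{Exch}
a_1b_1^T,\ a_2b_2^T\in L\quad\Longrightarrow\quad a_1b_2^T\mbox{ and }a_2b_1^T\mbox{ are linearly dependent modulo }L.
\end{equation}
\end{Lemma}

\begin{proof}
If \eqref{Exch} fails, there is $Y\in L^\perp$ with $a_1^TYb_2=a_2^TYb_1=1$. Then $A=(a_1\ a_2)$ and $B=(b_2\ b_1)$ form a frame. Its section is the line spanned by $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, which contradicts Lemma~\ref{Min}.

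Let $L'$ be the span of the rank-one matrices in $L$, and suppose that $L'\ne L$. Choose $W\in L\setminus L'$ of least rank $k\ge2$, and write $W=AB^T$, where $A$ and $B$ have $k$ columns. If $AGB^T\in L$ and $\lambda$ is a real eigenvalue of $G$, then $A(G-\lambda\Id_k)B^T\in L$ has rank less than $k$. Hence
\begin{equation}\label{Eig}
AGB^T-\lambda W\in L'.
\end{equation}
Since $W\notin L'$, such a matrix $G$ has at most one real eigenvalue.

Fix numbers $d_1<0<d_2<\dots<d_k$ with sum zero, and put $D=\diag(d_1,\dots,d_k)$. If $T$ is upper triangular and $ATB^T\in L$, then $T$ has constant diagonal, so $\sum_id_iT_{ii}=0$. Thus the linear functional
\[
W'+ATB^T\ \longmapsto\ \sum_id_iT_{ii}\qquad(W'\in L,\ T\mbox{ upper triangular})
\]
is well defined. Extend it to $\R^{n_1\times n_2}$ and represent it by a matrix $Y$. Then $Y\in L^\perp$, and $A^TYB$ is lower triangular with diagonal $d_1,\dots,d_k$. These numbers are distinct, so $A^TYB=RDR^{-1}$ for some invertible $R$. Replacing $(A,B)$ by $(AR^{-T},BR)$, we may assume that $W=AB^T$ and $A^TYB=D$. Relation \eqref{Eig} holds for this factorization as well.

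Now $(AD^{-1},B)$ is a frame whose section contains $D$. Lemma~\ref{Min} provides $C$ such that $AD^{-1}CGC^TB^T\in L$ for all $G\in\sll_2$. These matrices lie in $L'$, because $\sll_2$ is spanned by matrices of rank one. By \eqref{Eig}, $D^{-1}CGC^T$ has no nonzero real eigenvalue. The same is then true of $G\Theta$, where $\Theta:=C^TD^{-1}C\in\Sy^2$.

However, $D^{-1}$ is positive definite on a hyperplane, and this hyperplane meets the plane $\Img C$ nontrivially. So $\Theta\ne0$. Let $G$ act as $\diag(1,-1)$ in an orthonormal eigenbasis of $\Theta$. Then $G\in\sll_2$ and $G\Theta$ has a nonzero real eigenvalue, a contradiction.
\end{proof}

The next lemma is purely algebraic.

\begin{Lemma}[Block triangular structure]\label{Struct}
Let $L\subset\R^{n_1\times n_2}$ be spanned by matrices of rank one and satisfy \eqref{Exch}. Then $L$ is equivalent to a block triangular space in which each $L_i$ is $\{0\}$, $\sll_k$ with $k\ge2$, or $\Sy^k$ with $k\ge3$.
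\end{Lemma}

\begin{proof}
We use induction on $n_1+n_2$, and we may assume $L\ne\{0\}$. Write $[W]$ for the class of $W$ modulo $L$, and put $F(a):=\{b\in\R^{n_2}\mid ab^T\in L\}$.

\medskip\noindent\emph{Step 1: incomparable subspaces.}
Suppose that neither of $F(a)$ and $F(a')$ contains the other. For $b\in F(a)\setminus F(a')$ and $b'\in F(a')\setminus F(a)$, the classes $[a'b^T]$ and $[ab'^T]$ are nonzero, and they are proportional by \eqref{Exch}. So the linear maps $b\mapsto[a'b^T]$ on $F(a)$ and $b'\mapsto[ab'^T]$ on $F(a')$ have the same one-dimensional range. Their common kernel $F(a)\cap F(a')$ is a hyperplane of both spaces. In particular, $\dim F(a)=\dim F(a')$. Rescaling $b'$, we may arrange that $a'b^T+ab'^T\in L$, and then
\begin{equation}\label{Sum}
b+b'\in F(a+a')\setminus F(a).
\end{equation}

\noindent\emph{Step 2: splitting off a block.}
Let $e:=\max_{a\ne0}\dim F(a)$ and $E_1:=\{a\mid\dim F(a)\ge e\}$. For nonzero $a,a'\in E_1$, the space $F(a+a')$ contains $F(a)\cap F(a')$. If $F(a)\ne F(a')$, this intersection has dimension $e-1$, and \eqref{Sum} supplies one more vector. In both cases $a+a'\in E_1$. Thus $E_1$ is a nonzero subspace.

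Let $F_-$ and $F_+$ be the intersection and the sum of the spaces $F(a)$ over $a\in E_1\setminus\{0\}$. By Step~1, two spaces $F(a)$ of different dimensions are nested, so $F(a)\subset F_-$ for $a\notin E_1$. Choose complements
\[
\R^{n_1}=E_1\oplus E_2,\qquad F_+=F_1\oplus F_-,\qquad\R^{n_2}=F_0\oplus F_+.
\]
We have $E_1\otimes F_-\subset L$, and each rank-one matrix of $L$ lies in $E_1\otimes F_+$ or in $\R^{n_1}\otimes F_-$. Removing its component in $E_1\otimes F_-$ leaves a matrix of rank at most one in $E_1\otimes F_1$ or in $E_2\otimes F_-$. Hence
\[
L=L_1\oplus(E_1\otimes F_-)\oplus L_2,\qquad L_1:=L\cap(E_1\otimes F_1),\quad L_2:=L\cap(E_2\otimes F_-),
\]
where $L_1$ and $L_2$ are spanned by matrices of rank one. For the row groups $(\{0\},E_1,E_2)$ and the column groups $(F_0,F_1,F_-)$, the space $L$ is block triangular with diagonal $(\{0\},L_1,L_2)$. The space $L_2$ inherits \eqref{Exch}, so the induction hypothesis applies to it. It remains to identify $L_1$ when $F_1\ne\{0\}$.

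\medskip\noindent\emph{Step 3: a dichotomy.}
For $a\in E_1\setminus\{0\}$, put $G(a):=F(a)\cap F_1$, so that $F(a)=G(a)\oplus F_-$. The spaces $G(a)$ have a common dimension $r$, their sum is $F_1$, and their intersection is $\{0\}$. In particular, $r\ge1$ and they are not all equal. Any two distinct ones meet in dimension $r-1$. We claim that
\[
\dim F_1=r+1\qquad\mbox{or}\qquad r=1.
\]
This is the classical description of pairwise adjacent subspaces \cite{C49}, and we recall the argument. Suppose $r\ge2$. Take distinct members $G_1,G_2$ of the family, and a member $G_3$ that does not contain the nonzero space $G_1\cap G_2$. Then $G_3\cap G_1$ and $G_3\cap G_2$ are different hyperplanes of $G_3$, so $G_3\subset G_1+G_2$. If some member $G$ were not contained in $G_1+G_2$, the three spaces $G\cap G_i$ would all equal $G\cap(G_1+G_2)$. This space would be $G_1\cap G_2$ and would lie in $G_3$, a contradiction. Hence $F_1=G_1+G_2$ has dimension $r+1$.

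\medskip\noindent\emph{Step 4: the case $\dim F_1=r+1$.}
For $a\in E_1\setminus\{0\}$, the classes $[ab^T]$ with $b\in F_1$ form a line $\ell(a)$. By Step~1, $\ell(a)=\ell(a')$ whenever $G(a)\ne G(a')$. As the $G(a)$ are not all equal, $\ell$ is constant. Thus $L_1$ is a hyperplane of $E_1\otimes F_1$, defined by a bilinear form on $E_1\times F_1$. This form is nondegenerate on both sides, because $G(a)\ne F_1$ and $\bigcap_aG(a)=\{0\}$. In dual bases, $L_1=\sll_{r+1}$.

\medskip\noindent\emph{Step 5: the case $r=1$ and $k:=\dim F_1\ge3$.}
We first show that
\begin{equation}\label{Inj}
G(a)\ne G(\tilde a)\quad\mbox{for linearly independent }a,\tilde a\in E_1.
\end{equation}
Suppose that $G(a)=G(\tilde a)=\R b$, and choose $a'$ with $G(a')=\R b'\ne\R b$. Both $[ab'^T]$ and $[\tilde ab'^T]$ are multiples of $[a'b^T]$. Some nonzero combination $c$ of $a$ and $\tilde a$ therefore satisfies $b,b'\in G(c)$, which contradicts $r=1$.

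Write $E_1=\R a_0\oplus H$ and $G(a_0)=\R b_0$. For nonzero $a\in H$, Step~1 and \eqref{Inj} give a unique vector $\tau(a)\in G(a)$ such that
\begin{equation}\label{Tau}
ab_0^T+a_0\tau(a)^T\in L,
\end{equation}
and this vector is nonzero. With $\tau(0)=0$, the map $\tau$ is homogeneous. Let $a,a'\in H$ be independent. By \eqref{Sum}, $G(a+a')\subset G(a)+G(a')$, so $\tau(a+a')=\alpha\tau(a)+\alpha'\tau(a')$ for some $\alpha,\alpha'$. Combining \eqref{Tau} for $a$, $a'$, and $a+a'$, we get
\[
\big((1-\alpha)a+(1-\alpha')a'\big)b_0^T\in L.
\]
The vector in parentheses belongs to $H$, so it vanishes by \eqref{Inj}. Thus $\alpha=\alpha'=1$, and $\tau$ is linear on $H$.

Extend $\tau$ linearly to $E_1$ by $\tau(a_0)=b_0$. It is injective by \eqref{Inj}, and \eqref{Tau} shows that $c\,\tau(c)^T\in L$ for all $c\in E_1$. Hence $G(c)=\R\tau(c)$ for $c\neq0$, and $\tau$ is an isomorphism from $E_1$ onto $F_1$. The space $L_1$ is spanned by its rank-one matrices, which are the multiples of the $c\,\tau(c)^T$. In bases matched by $\tau$, we obtain $L_1=\Sy^k$.
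\end{proof}

\begin{Proposition}[Kernels with regular sections]\label{Nec}
If all sections of $L$ are regular, then $L$ is a plain, trace, or curl staircase. If all sections are $\{0\}$, then $L$ is a plain staircase.
\end{Proposition}

\begin{proof}
The section $\{0\}$ is regular. So under either hypothesis, Lemma~\ref{RankOne} allows us to assume that $L$ has the form given in Lemma~\ref{Struct}. Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For $S\in\Sy^2$ we have $JS+SJ=(\Tr S)J$, so $JS$ is symmetric exactly when $\Tr S=0$.

Each nonzero $L_i$ has a frame $(A_i,B_i)$ with section $\Sy^2_0$. Indeed, with $Y_i$ denoting the associated element of $L_i^\perp$, take
\[
A_i=B_i=\begin{pmatrix}\Id_2\\0\end{pmatrix},\ Y_i=\Id_k\quad\mbox{for }\sll_k,\qquad
A_i=\begin{pmatrix}J\\0\end{pmatrix},\ B_i=\begin{pmatrix}\Id_2\\0\end{pmatrix},\ Y_i=\diag(J,0)\quad\mbox{for }\Sy^k.
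\]
After padding with zeros, these are frames of $L$ with the same section. This proves the second assertion.

For the first one, observe that
\begin{equation}\label{Bad}
\K_*:=\{\diag(S_1,S_2)\mid S_1,S_2\in\Sy^2_0\}
\end{equation}
is not regular. On $N=\{(z,z)\mid z\in\R^2\}$, an element of $\K_*$ has the quadratic form $z^T(S_1+S_2)z$. As $S_1+S_2$ has trace zero, $\K_*\cap\Tc_N$ consists of the matrices $\diag(S_1,-S_1)$. Such a matrix lies in $\Rc_N$ only if it annihilates $N$, that is, only if $S_1=0$.

Suppose that $L_i$ and $L_j$ are both nonzero, with $i<j$. Then $A=(A_i\ A_j)$ and $B=(B_i\ B_j)$ form a frame, with $Y=Y_i+Y_j$. The $(j,i)$ block of every matrix in $L$ vanishes, so each element of the section is block diagonal. The section is thus $\K_*$, which is impossible. Hence at most one $L_h$ is nonzero.

Finally, suppose that $L_h=\Sy^k$ with $k\ge4$. In the leading $4\times4$ part of this block, take
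\begin{equation}\label{Frame4}
A=\diag(J,2J),\qquad B=\Id_4,\qquad Y=A^{-T}=\diag(J,\tfrac12J).
\end{equation}
Since $Y$ is skew-symmetric, this defines a frame. Its section consists of the $S\in\Sy^4$ with $AS=-SA$. Such an $S$ commutes with $A^2=-\diag(\Id_2,4\Id_2)$, so it is block diagonal, and its blocks anticommute with $J$. The section is again $\K_*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
The implication [(ii)$\Longrightarrow$(i)] holds by definition, and [(i)$\Longrightarrow$(iii)] follows from Lemma~\ref{Real} and Proposition~\ref{Nec}. Condition (iii) is invariant under equivalence, so it suffices to prove [(iii)$\Longrightarrow$(ii)] for identity weights. This is done by Lemma~\ref{Sec} and Proposition~\ref{Growth}.
\end{proof}

\begin{Corollary}[Operators without rank-one measurements]\label{NoRank1}
Suppose that $\Phi\ne0$ and that $\Img\Phi^*$ contains no matrix of rank one. Then the conditions of Theorem~\ref{Main} hold if and only if $\dim\Img\Phi^*=1$ or
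\[
\Img\Phi^*=\{AKB^T\mid K\in\R^{3\times3},\ K^T=-K\}
\]
for some $A\in\R^{n_1\times3}$ and $B\in\R^{n_2\times3}$ of rank three.
\end{Corollary}

\begin{proof}
The orthogonal complement of a block triangular space contains every matrix supported on a block below the diagonal or on a diagonal block with $L_i=\{0\}$. All these blocks must therefore be empty, which leaves only $\sll_k^\perp$ or $(\Sy^3)^\perp$. Conversely, both kinds of operators fit Definition~\ref{Stair}, with row groups of sizes $(n_1-k,k,0)$ and column groups of sizes $(0,k,n_2-k)$. Here $k$ is the rank of the single measurement matrix in the first case, and $k=3$ in the second.
\end{proof}

\begin{Example}[The skew-symmetric part in dimensions three and four]\label{Ex4}
Let $\Phi X=\frac12(X-X^T)$ on $\R^{n\times n}$. For $n=3$, Theorem~\ref{Main} gives quadratic growth for all data and weights. For $n=4$, halving the weights of two rows destroys this property. Let $P=\diag(1,1,\frac12,\frac12)$ and $Q=\Id_4$, take $A$ and $Y$ from \eqref{Frame4}, and put
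\[
\Sigma=\begin{pmatrix}\Id_2&-\Id_2\\-\Id_2&\Id_2\end{pmatrix},\qquad\OX=A\Sigma,\qquad f=\tfrac12\|\cdot-\Phi\OX-Y\|_F^2.
\]
In the variable $PX$, the matrix $\OY$ of Lemma~\ref{Known} is the orthogonal matrix $P^{-1}Y=PA$. Thus $\OX$ is optimal, the section is $\K_*$, and $\Ker\Sigma$ is the subspace $N$ used after \eqref{Bad}. So $\OX$ is unique but not strong. To see the slow growth directly, let $R=\diag(1,-1)$ and
\[
\Sigma_t:=\begin{pmatrix}tR+\Id_2\\ tR-\Id_2\end{pmatrix}\begin{pmatrix}tR+\Id_2\\ tR-\Id_2\end{pmatrix}^T
=\Sigma+2t\begin{pmatrix}R&0\\0&-R\end{pmatrix}+t^2\begin{pmatrix}\Id_2&\Id_2\\\Id_2&\Id_2\end{pmatrix}.
\]
The term linear in $t$ belongs to $\K_*$, and $\|PA\Sigma_t\|_*=\Tr\Sigma_t=\langle Y,A\Sigma_t\rangle$. Hence
\[
\varphi(A\Sigma_t)-\varphi(\OX)=\tfrac12\|\Phi(A\Sigma_t-\OX)\|_F^2=O(t^4),
\]
whereas $\|A\Sigma_t-\OX\|_F$ is of order $|t|$.\hfill$\triangle$
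\end{Example}

\section{Optimization problems with linear constraints}

A feasible matrix $X_0$ solves the unweighted problem \eqref{P} exactly when it has a \emph{dual certificate}, that is, some $Y\in L^\perp\cap\partial g(X_0)$. The sufficiency part of Theorem~\ref{Main} carries over to this setting.

\begin{Corollary}[Quadratic growth under linear constraints]\label{Con}
If $\Ker\Phi$ is a plain, trace, or curl staircase, then problem \eqref{P} has quadratic growth at each of its solutions, for all weights and all $M\in\Img\Phi$. In particular, its unique solutions are strong.
\end{Corollary}

\begin{proof}
We may take identity weights. Let $X_0$ be a solution with dual certificate $Y=\Phi^*w$. Then $X_0$ solves \eqref{CP} for $f=\frac12\|\cdot-M-w\|^2$, with $\OY=Y$. The function $f\circ\Phi$ is constant on the feasible set $X_0+L$, and every point of $(X_0+L)\cap\partial g^*(Y)$ solves \eqref{P}. Now apply Lemma~\ref{Sec} and Proposition~\ref{Growth}.
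\end{proof}

The exceptional block disappears when we ask for more than strong minima. Recall that a solution $\OX$ of \eqref{CP} is \emph{tilt-stable} \cite{PR98} if the map $\Xi\mapsto{\rm argmin}\,(\varphi-\langle\Xi,\cdot\rangle)$ is single-valued and Lipschitz continuous near $0$. For the least-squares loss and in the notation of Lemma~\ref{Known}, \cite[Theorem~4.4]{CHNS24} shows that this holds if and only if $L\cap U\Sy^pV^T=\{0\}$.

\begin{Theorem}[Operators whose solutions are always unique]\label{Uniq}
For a linear operator $\Phi$, the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] Problem \eqref{P} has a unique solution for all invertible $P,Q$ and all $M\in\Img\Phi$.
\item[{\rm(ii)}] $\Ker\Phi$ is a plain staircase.
\item[{\rm(iii)}] For all invertible $P,Q$ and all $M\in\Img\Phi$, every solution $X_0$ and every feasible point $X$ of \eqref{P} satisfy
\begin{equation}\label{Pyth}
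\|PXQ\|_*^2\ge\|PX_0Q\|_*^2+\|P(X-X_0)Q\|_F^2.
\end{equation}
\item[{\rm(iv)}] For all invertible $P,Q$ and all $b\in\R^m$, if problem \eqref{CP} with $f=\frac12\|\cdot-b\|^2$ has a unique solution, then this solution is tilt-stable.
\end{itemize}
If these conditions hold and $\Ker\Phi\ne\{0\}$, the coefficient $1$ of the last term in \eqref{Pyth} cannot be increased.
\end{Theorem}

\begin{proof}
By Lemma~\ref{Sec} and Proposition~\ref{Nec}, condition (ii) means that all sections of $L$ vanish. In view of the criterion for tilt stability, (ii) implies (iv).

Suppose that some section $\K$ contains $S\ne0$, and apply Lemma~\ref{Real}. For small $|t|$, the matrices $\diag(\Id_p+tS,0)$ have the same image under $\Phi_{P,Q}$ and the common dual certificate $Y'$. So (i) fails. For $\Sigma=0$ we have $\Rc_N=\Sy^p_+$, which meets $\K$ only at $0$. The corresponding least-squares solution is unique but not tilt-stable, so (iv) fails. Thus each of (i) and (iv) implies (ii).

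As (iii) implies (i), it remains to prove [(ii)$\Longrightarrow$(iii)], and we may take identity weights. Let $Y$ be a dual certificate of $X_0$ and $W=X-X_0\in L$. Then $\langle Y,X\rangle=\|X_0\|_*$, and \eqref{Face} gives $Y^TX_0Y^T=X_0^T$. Since $Y^TW$ is nilpotent by Lemma~\ref{Sec},
\[
\Tr\big((Y^TX)^2\big)=\|X_0\|_F^2+2\langle X_0,W\rangle=\|X\|_F^2-\|W\|_F^2.
\]
Take a singular value decomposition $X=\sum_i\sigma_iu_iv_i^T$ and put $y_{ij}=u_i^TYv_j$. The matrix $(y_{ij})$ has spectral norm at most $1$, so its $2\times2$ minors are at most $1$. Therefore
\[
\langle Y,X\rangle^2-\Tr\big((Y^TX)^2\big)=\sum_{i\ne j}\sigma_i\sigma_j(y_{ii}y_{jj}-y_{ij}y_{ji})\le\sum_{i\ne j}\sigma_i\sigma_j=\|X\|_*^2-\|X\|_F^2;
\]
this is the usual trace duality, applied to second compound matrices. The last two displays give \eqref{Pyth}.

A nonzero plain staircase contains a matrix $X$ of rank one. For this $X$ and $X_0=0$, equality holds in \eqref{Pyth}.
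\end{proof}

\begin{Remark}[Scope of the classification]\label{Scope}
Consider the kernel $L=\R\diag(1,2)\subset\R^{2\times2}$. It contains no matrix of rank one, so it belongs to none of the three families. It illustrates two limits of our results.

First, the quantifier over weights cannot be removed. With identity weights, a nonzero element of $L\cap U\Sy^pV^T$ would come from a matrix in $\Sy_0^2$ and would have two equal singular values. There is no such element, so all solutions of the unweighted problem \eqref{CP} are strong.

Second, the converse of Corollary~\ref{Con} fails for the statement about unique solutions. For $2\times2$ matrices we have $\|X\|_*^2=\|X\|_F^2+2|\det X|$. Along the feasible line of \eqref{P}, the squared objective is thus the maximum of two polynomials of degree at most two, whatever the weights. A strict minimizer of such a function is strong. The class of operators whose unique solutions of \eqref{P} are always strong is therefore strictly larger than the one in Theorem~\ref{Main}, and we do not determine it here.\hfill$\triangle$
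\end{Remark}

\end{document}
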